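# General-Sum Adversarial Classification: Scalable Approximate Equilibria and the Complexity of Exact Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bayesian adversarial classification game of Roussillon and Loiseau without its zero-sum assumption. The set of feature vectors is finite, and the attacker has one of $m$ types with known payoffs. Payoffs are bounded and otherwise arbitrary, except that detecting an attack never helps the attacker and never hurts the defender. We show that an $\varepsilon$-approximate Bayesian Nash equilibrium can be trained from $\tilde O(m/\varepsilon^2)$ type-labeled samples in $\tilde O(m^2/\varepsilon^3)$ operations, given each type's best payoff under certain detection. Neither bound depends on the number of feature vectors, and the sample size is optimal up to a logarithmic factor.

We then determine the complexity of exact equilibria in explicitly given games. The problem is polynomial-time equivalent to finding a fixed point of a monotone piecewise-linear circuit. When the attacker's loss from detection is a positive function of the type times a positive function of the vector, it is equivalent to solving mean-payoff games. Finally, approximation to inverse-polynomial accuracy becomes PPAD-hard if the false alarm cost is replaced by a false alarm budget, or if the defender prefers to accept some strategic types.

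## 1 Introduction

A spam or fraud filter changes the data it will later see, because attackers respond to it. Game theory accounts for this by asking for an equilibrium between the classifier and the attackers. The obstacle is size: $k$ binary features give $2^k$ vectors and $2^{2^k}$ classifiers.

Building on Dritsoula et al. [2], Roussillon and Loiseau [1] overcame this obstacle for an attacker with one of $m$ possible objectives. They showed that an optimal randomized classifier has only $m$ parameters, which maximize a concave function and can be trained from samples.

Their argument requires the attacker's gain to be the defender's loss. This is a strong requirement in a model whose purpose is to allow diverse attackers. A stolen record has one value to the thief and another to its owner, and the ratio depends on both the record and the thief. Once the two values are separated, the min-max reduction and the concave program are lost. For general two-player Bayesian games, even constant accuracy is PPAD-hard [9]. Two questions follow. *Can equilibrium classifiers still be trained at a cost independent of the feature space? And how hard is it to compute them exactly?*

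We address both for an arbitrary number of types, assuming that detecting an attack never helps the attacker and never hurts the defender. Our contributions are the following.

1. We give an auction on the training set that finds an $\varepsilon$-equilibrium from $\tilde O(m/\varepsilon^2)$ samples in $\tilde O(m^2/\varepsilon^3)$ operations (Theorem 1). It uses the same kind of information as the training method of [1].

2. We show that $\Omega(m/\varepsilon^2)$ samples are needed even in zero-sum games (Proposition 1). Removing the zero-sum assumption therefore costs at most a logarithmic factor in worst-case sample size.

3. We prove that finding an exact equilibrium of an explicit game is equivalent to finding a fixed point of a circuit with max, min and nondecreasing affine gates (Theorem 2). The problem thus lies in PPAD $\cap$ PLS and is at least as hard as simple stochastic games.

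4. When the attacker's loss from detection factors into positive terms for the type and the vector, we prove that the exact problem is equivalent to mean-payoff games (Theorem 3). The defender's payoffs need no such structure. With the recent preprint [20], this gives a quasipolynomial algorithm.

5. We show that inverse-polynomial accuracy is PPAD-hard under a false alarm budget, and also when some strategic types are legitimate users (Theorem 4).

The model therefore scales for a reason other than concavity. When false alarms have a fixed price, attacker types compete for cover in normal traffic, and this competition can be settled by an ascending auction.

### 1.1 Related work

**Game-theoretic models of adversarial classification:** The games of [1, 2] allow all classifiers but reduce to zero-sum games. We take the model and the family of classifiers $\pi_G$ from [1]. Nonzero-sum models have been studied for parametric predictors [3, 4], for the choice of an operating point on a given ROC curve [5], and for asymptotic hypothesis testing [6]. These works do not give polynomial guarantees for unrestricted classifiers against many types.

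**Security games:** Li et al. [7] compute Nash equilibria of Bayesian security games in which the defender's payoffs do not depend on the type. Their algorithm lists all targets and has an exponential worst-case bound. Conitzer [8] asks about polynomial-time computation in such games. Our defender's payoffs may depend on the type. Theorem 4 uses this dependence, so it says nothing about the type-independent case.

**Auctions:** Our training method follows the ascending processes of Crawford and Knoer [11] and Demange et al. [12]. Learning dual prices from a sample is familiar from online allocation [13]. Here the prices are not dual variables of an optimization problem, and the way ties are split must also generalize beyond the sample.

**Monotone fixed points:** Etessami et al. [14] place the discrete Tarski problem in PPAD $\cap$ PLS. Gawlitza and Seidl [16] study monotone piecewise-linear equations, which include simple stochastic games [17] and the min-max-plus systems associated with mean-payoff games [19]. We use the standard passage from approximate to exact fixed points by linear programming [15]. The folding in Lemma 3 is a monotone two-wire version of the tent-map iteration used in depth separation results [21].

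## 2 Model

In this section we define the game, describe the classifiers of [1] in terms of bids, and discuss our assumptions.

### 2.1 Setting and notation

Let $\mathcal V$ be a finite set of vectors. An example is an attack with probability $p_a\in(0,1)$. Otherwise its vector is drawn from a distribution $P_0$. An attacker has type $i\in[m]=\{1,\dots,m\}$ with probability $p_i>0$, and we write $q_i=p_ap_i$.

Type $i$ chooses a distribution $\alpha^i$ on $\mathcal V$. The defender chooses a probability of detection $\pi:\mathcal V\to[0,1]$. As in [1, 2], this is equivalent to choosing any distribution over classifiers.

An attack of type $i$ at $v$ gives the attacker $u_i(v)$ and costs the defender $\Lambda_i(v)$ if it is missed. Detection lowers the attacker's payoff by the *penalty* $w_i(v)$ and raises the defender's payoff by the *stake* $d_i(v)$. A false alarm costs $C_{\rm fa}(v)$. Thus

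$$
U_i^A(v,\pi)=u_i(v)-w_i(v)\pi(v),
$$

$$
U^D(\alpha,\pi)=\sum_v\pi(v)\big(\ell_\alpha(v)-b(v)\big)-\sum_{i,v}q_i\alpha^i_v\Lambda_i(v),
$$

where the *load* and the *capacity* of $v$ are

$$
\ell_\alpha(v)=\sum_i q_i\alpha^i_v\,d_i(v),\qquad b(v)=(1-p_a)C_{\rm fa}(v)P_0(v).
$$

We assume that penalties, stakes and false alarm costs are nonnegative. We normalize payoffs so that

$$
0\le w_i(v)\le u_i(v)\le1,\qquad 0\le d_i(v)\le1,\qquad 0\le C_{\rm fa}(v)\le1 .
$$

Up to normalization, the game of [1] corresponds to $\Lambda=u$ and $d=w$.

Against a load $\ell$, the most the defender can gain by deviating from $\pi$ is

$$
\Gamma(\ell,\pi)=\sum_v\Big[\big(\ell(v)-b(v)\big)_+-\pi(v)\big(\ell(v)-b(v)\big)\Big].
$$

This quantity is 1-Lipschitz in $\ell$ for the norm $\|\cdot\|_1$. It vanishes exactly when, for every $v$,

$$
\pi(v)>0\ \Rightarrow\ \ell(v)\ge b(v),\qquad \pi(v)<1\ \Rightarrow\ \ell(v)\le b(v).\tag{1}
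$$

**Definition 1.** A pair $(\alpha,\pi)$ is an *$\varepsilon$-Bayesian Nash equilibrium* ($\varepsilon$-BNE) if $\Gamma(\ell_\alpha,\pi)\le\varepsilon$ and, for every type $i$ and every $v$ in the support of $\alpha^i$,
$$U_i^A(v,\pi)\ge\max_{v'}U_i^A(v',\pi)-\varepsilon .$$
A BNE is a $0$-BNE.

The second condition applies to every type, however rare. It covers deviations to all of $\mathcal V$, including vectors that never occur in normal traffic.

### 2.2 Preliminary: bids and owners

Let $\underline G_i=\max_v\,(u_i(v)-w_i(v))$, and let $v_i^*$ attain this maximum. For a payoff level $g\ge\underline G_i$, the *bid* of type $i$ on $v$ is the highest detection probability at which $v$ still pays $g$:

$$
\beta_i(v,g)=\max\{t\in[0,1]:u_i(v)-w_i(v)t\ge g\},
$$

with $\max\emptyset=0$. For a vector of levels $G\ge\underline G$, set $\pi_G(v)=\max_i\beta_i(v,G_i)$. For positive penalties this is the classifier of [1].

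If $\pi_G(v)>0$, the *owner* $o_G(v)$ is the smallest index attaining the maximum. Otherwise $v$ has no owner.

**Lemma 1.** *Let $\underline G\le g\le G$ coordinatewise.*

1. *$U_i^A(v,\pi_G)\le G_i$ for all $i$ and $v$.*
2. *If $o_g(v)=i$, then $U_i^A(v,\pi_G)\ge g_i$.*
3. *If $\pi_G(v)>0$, then $v$ has an owner at $g$.*
4. *If $G_i=\underline G_i$, then $\pi_G(v_i^*)=1$ and $U_i^A(v_i^*,\pi_G)=G_i$.*
5. *If lowering the level of type $i$ alone changes the owner of $v$, the new owner is $i$.*

*Proof.* We have $u_i(v)-w_i(v)\beta_i(v,G_i)\le G_i$. This follows from maximality when the bid is below 1, and from $G_i\ge\underline G_i$ when it equals 1. This proves item 1. Bids are nonincreasing in the level, which gives $\pi_G\le\pi_g$ and items 2, 3 and 5. Item 4 follows from $\beta_i(v_i^*,\underline G_i)=1$. ∎

### 2.3 Model discussion

These games need not be strategically equivalent to zero-sum games. Take two equally likely types, $\mathcal V=\{1,2\}$, uniform $P_0$, and $p_a=C_{\rm fa}=1/2$. Let $(u_i,w_i,d_i)$ be $(1,1,\frac14)$ at vector $i$ and $(\frac23,\frac13,1)$ at the other vector. Both capacities are $1/8$.

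If nothing is flagged, each type uses its own vector and the loads are $1/16$. If everything is flagged, each uses the other vector and the loads are $1/4$. Both profiles are strict equilibria, and a zero-sum game cannot have two of these.

Our algorithms return one equilibrium. We do not claim that it is the defender's best equilibrium or an optimal commitment. Accuracy is additive, so $\varepsilon$ should be small compared with $p_a$ when attacks are rare.

## 3 Scalable approximate computation

We use the information model of [1]. The defender receives independent samples $\xi_1,\dots,\xi_N$. Each is the label "attack of type $i$" with probability $q_i$, or a normal vector $v$ with probability $(1-p_a)P_0(v)$. The defender knows $\underline G$ and can evaluate the payoffs at a given vector. It does not know $P_0$, $p_a$ or the $p_i$.

By (1), a vector $v$ can hold a mass $b(v)/d_i(v)$ of type-$i$ attacks before the defender strictly prefers to flag it. Each type starts by demanding a high payoff and lowers its demand until the vectors it owns can hold its mass.

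Ties are the main difficulty, since several types may bid equally on a large share of the traffic. A tie-breaking rule that depends on the history of the auction need not generalize. We therefore lower each type's level on one sample at a time, in cyclic order. The whole allocation, ties included, is then determined by $m$ integers.

Fix $\delta=2^{-K}\in(\varepsilon/8,\varepsilon/4]$ with $K$ an integer, and put $\bar d_i=\max(d_i,\delta)$. For counters $z\in\{0,\dots,2N/\delta\}^m$ and $j\in[N]$, define

$$
g_i^j(z)=\underline G_i+\delta\left\lfloor\frac{z_i+j-1}{N}\right\rfloor,\qquad
R_i(z)=\sum_{\substack{j:\ \xi_j\in\mathcal V\\ o_{g^j(z)}(\xi_j)=i}}\frac{C_{\rm fa}(\xi_j)}{\bar d_i(\xi_j)}.
$$

**Algorithm 1: Round-robin auction**

1. For each $i$, set $n_i=1+\#\{j:\xi_j\text{ is an attack of type }i\}$ and $z_i=2N/\delta$.
2. While some $i$ has $z_i>0$ and $R_i(z)<n_i$, decrease that $z_i$ by one.
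3. Return $G=g^N(z)$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider any game of Section 2.1, let $\varepsilon,\gamma\in(0,1)$, and let*

$$
N\ge C\,\frac{m\log(2m/\varepsilon)+\log(1/\gamma)}{\varepsilon^2}.
$$

*Algorithm 1 uses $O(mN/\varepsilon)$ arithmetic operations and payoff evaluations. With probability at least $1-\gamma$, there is an attacker strategy $\alpha$ such that $(\alpha,\pi_G)$ is an $\varepsilon$-BNE of the true game. Given the training set, the final counters and $v_i^*$, one can sample from $\alpha^i$ using at most $N$ further draws from $P_0$ and $O(mN)$ operations.*

The proof is in Appendix A.1. The algorithm never computes an attacker's best response, because Lemma 1 controls all deviations outside the sample. No positive lower bound on penalties, stakes or type probabilities enters the guarantee.

The next result, proved in Appendix A.2, shows that the sample size is nearly optimal.

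**Proposition 1.** *For every $m$ there are fixed payoffs with $\Lambda=u$ and $d=w$ for which the following holds. Let $\varepsilon\le1/64$. Suppose a method outputs the defender's part of an $\varepsilon$-BNE with probability at least $3/4$, for every $(p_a,p,P_0)$. Then it uses $N=\Omega(m/\varepsilon^2)$ samples.*

## 4 Exact computation

From now on games are *explicit*: all payoffs and probabilities are listed as rationals in binary. Let Exact-BNE be the problem of finding a rational BNE. Both $m$ and $|\mathcal V|$ are part of the input.

### 4.1 General payoffs

**Definition 2.** A *monotone circuit* is an acyclic circuit whose gates are rational constants, binary max and min, and affine gates $(x,y)\mapsto ax+a'y+r$ with rational coefficients and $a,a'\ge0$. It is *balanced* if every affine gate has $a+a'=1$, and *unary* if every affine gate has $a'=0$.

An instance of MonoFix consists of a monotone circuit $f:\mathbb R^n\to\mathbb R^n$ and a bounded rational box $B$. Let $\Pi_B$ be the projection onto $B$. A *$\rho$-fixed point* is a point $z\in B$ with $\|z-\Pi_Bf(z)\|_\infty\le\rho$. The task is to find a rational $0$-fixed point.

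**Theorem 2.** *Exact-BNE and MonoFix reduce to each other in polynomial time. Consequently, Exact-BNE is in PPAD $\cap$ PLS and is at least as hard as solving simple stochastic games.*

The proof, in Appendix A.6, combines three lemmas proved in Appendices A.3–A.5. The first writes the equilibrium conditions with monotone gates. Say that penalties are *separable* if $w_i(v)=\kappa_i\phi(v)$ for positive numbers $\kappa_i$ and $\phi(v)$.

**Lemma 2.** *From an explicit game one can construct, in polynomial time, an instance $(f,B)$ and a rational $\rho>0$ such that any rational $\rho$-fixed point yields a BNE in polynomial time. If penalties are separable, $f$ can be taken balanced.*

The converse is less expected. A tie between two bids relates only two payoff levels, so the game offers no evident way to add two numbers. However, the map

$$
(x,y)\ \longmapsto\ \big(\max(x,y)-D/4,\ \min(x,y)+D/4\big)\tag{2}
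$$

is monotone, preserves $x+y$, and turns the bound $|x-y|\le D$ into $|x-y|\le D/2$. Repeating it computes an average to exponential accuracy.

**Lemma 3.** *Given a monotone circuit $f$, a box $B$ and $\rho\in(0,1)$, one can construct a unary monotone circuit $\tilde f$ with $\|f-\tilde f\|_\infty\le\rho$ on $B$. The time is polynomial in the input length and $\log(1/\rho)$. If $f$ is balanced, so is $\tilde f$.*

Write $\operatorname{clip}$ for the projection onto $[0,1]$. A *choice system* has variables $z_1,\dots,z_n\in[0,1]$ and, for each $k$, one equation of the form

$$
z_k=\min(z_j,z_l)\qquad\text{or}\qquad z_k=\operatorname{clip}\max(az_j+r,\ a'z_l+r'),
$$

where $j,l\ne k$, the coefficients are rational, and the slopes $a,a'$ are nonnegative.

**Lemma 4.** *From a choice system one can construct, in polynomial time, a game whose every BNE yields a solution of the system. If all slopes equal 1, the penalty is one positive constant for all types and vectors.*

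### 4.2 Separable penalties

Separable penalties cover the attacker of [2], who pays a fixed cost when caught, with a different cost for each type. They also cover fraud in which an undetected type $i$ keeps a fraction $\kappa_i$ of a positive amount $\phi(v)$. The cost of producing $v$ and the defender's stake may depend on the type and the vector in any way.

A *mean-payoff game* is played on a finite directed graph with integer edge weights in binary. Every vertex has an outgoing edge and belongs to Max or to Min, who chooses the next edge there. Solving the game means finding the vertices from which Max can ensure a nonnegative long-run average weight.

**Theorem 3.** *Exact-BNE for games with separable penalties is equivalent, under polynomial-time Turing reductions, to solving mean-payoff games. Hardness holds even for a constant penalty.*

The proof is in Appendix A.7. The preprint [20] gives a deterministic algorithm that solves a mean-payoff game of length $L$ in $2^{O(\log^2(L+2))}$ bit operations. We use it only for the following consequence.

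**Corollary 1.** *With the algorithm of [20], an exact BNE of an explicit game of length $L$ with separable penalties can be found in time $2^{O(\log^2 (L+2))}$, for any number of types.*

The equations of a stopping simple stochastic game form a balanced circuit, so the same proof reduces those games to mean-payoff games. We claim no priority for this by-product.

## 5 Budgets and strategic legitimate users

Theorem 1 uses a fixed price for false alarms and a common sign for the stakes. We now examine the two variants that give these up.

In the *budget variant*, $C_{\rm fa}=0$, and the defender's strategy and deviations must satisfy $\sum_vP_0(v)\pi(v)\le\lambda$ for a given $\lambda$. In the *signed variant*, there is no budget, but some types have $-1\le d_i\le0$. These types model legitimate users who adapt to the classifier and whom the defender prefers to accept.

**Theorem 4.** *In each variant, finding a $(1/m)$-BNE of an explicit game with $m$ types is PPAD-hard. In the budget variant this holds with $P_0$ uniform and $\lambda=1/|\mathcal V|$.*

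The proof is in Appendix A.8. The last case is a Bayesian security game with a single defender resource and type-dependent defender payoffs. In the zero-sum model, both a price and a budget lead to a linear program. In the general-sum model, only the price admits a fully polynomial approximation scheme, unless PPAD has randomized polynomial-time algorithms.

## 6 Concluding remarks

With priced false alarms and nonnegative penalties and stakes, approximate equilibrium classifiers can be trained independently of the size of the feature space, with nearly optimal sample size. Exact equilibria are as hard as fixed points of monotone circuits, and as hard as mean-payoff games when penalties are separable.

We do not know whether the general exact problem has a quasipolynomial algorithm. Our training method also needs the types of past attacks to be labeled, and removing this requirement is left open.

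## References

[1] B. Roussillon and P. Loiseau. Scalable optimal classifiers for adversarial settings under uncertainty. arXiv:2106.14702, 2021.

[2] L. Dritsoula, P. Loiseau and J. Musacchio. A game-theoretic analysis of adversarial classification. *IEEE Trans. Inf. Forensics Secur.*, 2017.

[3] M. Brückner, C. Kanzow and T. Scheffer. Static prediction games for adversarial learning problems. *JMLR*, 2012.

[4] M. Großhans, C. Sawade, M. Brückner and T. Scheffer. Bayesian games for adversarial regression problems. *ICML*, 2013.

[5] V. Lisý, R. Kessl and T. Pevný. Randomized operating point selection in adversarial classification. *ECML PKDD*, 2014.

[6] S. Yasodharan and P. Loiseau. Nonzero-sum adversarial hypothesis testing games. *NeurIPS*, 2019.

[7] Y. Li, V. Conitzer and D. Korzhyk. Catcher-evader games. *IJCAI*, 2016.

[8] V. Conitzer. Open problem: Computing Bayes-Nash equilibrium in simple security games. arXiv:2610.08796, 2026.

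[9] A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM J. Comput.*, 2018.

[10] X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.

[11] V. Crawford and E. Knoer. Job matching with heterogeneous firms and workers. *Econometrica*, 1981.

[12] G. Demange, D. Gale and M. Sotomayor. Multi-item auctions. *J. Political Economy*, 1986.

[13] N. Devanur and T. Hayes. The AdWords problem: Online keyword matching with budgeted bidders under random permutations. *EC*, 2009.

[14] K. Etessami, C. Papadimitriou, A. Rubinstein and M. Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. *ITCS*, 2020.

[15] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 2010.

[16] T. Gawlitza and H. Seidl. Precise relational invariants through strategy iteration. *CSL*, 2007.

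[17] A. Condon. The complexity of stochastic games. *Information and Computation*, 1992.

[18] A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff games. *Int. J. Game Theory*, 1979.

[19] M. Akian, S. Gaubert and A. Guterman. Tropical polyhedra are equivalent to mean payoff games. *Int. J. Algebra Comput.*, 2012.

[20] OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math, September 2026.

[21] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[22] A. McLennan and R. Tourky. Imitation games and computation. *Games and Economic Behavior*, 2010.

# Appendix

## A Omitted proofs

### A.1 Proof of Theorem 1

**Step 1: Running time.** Decreasing $z_i$ changes $g_i^j$ for exactly one $j\in[N]$, the one for which $N$ divides $z_i+j-1$ before the decrease. Store the owner and the highest bid of each normal sample, the values $R_i$, and the list of types satisfying the loop condition. By Lemma 1(5), an iteration needs one new bid and changes at most two of the $R_i$. There are at most $2mN/\delta$ iterations.

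Initially all levels are at least 2, so no sample has an owner. On termination,

$$
\underline G\le g^j\le G\quad\text{and}\quad g_i^j\ge G_i-\delta\qquad\text{for all }i,j.\tag{3}
$$

**Step 2: Uniform estimates.** For $k=0,\dots,K$, let
$$\mathcal V_{ik}=\{v:2^{-k-1}<\bar d_i(v)\le2^{-k}\}.$$
For each $i$, these sets partition $\mathcal V$. For a fixed counter vector $z$, define

$$
s_i(v)=\frac{\#\{j\in[N]:o_{g^j}(v)=i\}}N,\qquad
\mu_{ik}(v)=\mathbf 1_{v\in\mathcal V_{ik}}\frac{b(v)s_i(v)}{\bar d_i(v)},\qquad
M_{ik}=\sum_v\mu_{ik}(v).
$$

Let $\hat M_{ik}$ be the part of $R_i(z)/N$ contributed by samples in $\mathcal V_{ik}$. Then $\mathbb E\hat M_{ik}=M_{ik}$.

For fixed signs $\sigma_{ik}\in\{\pm1\}$, the quantity $\sum_{i,k}\sigma_{ik}2^{-k}\hat M_{ik}$ is an average of $N$ independent variables in $[-2,2]$, since each sample contributes to at most one pair $(i,k)$. Apply Hoeffding's inequality and take a union bound over signs and counter vectors. Do the same for the type counts. We obtain

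$$
\sum_{i,k}2^{-k}|\hat M_{ik}-M_{ik}|\le\delta\ \ \text{for every }z,\qquad
\sum_i\Big|\frac{n_i-1}N-q_i\Big|\le\delta,\tag{4}
$$

except with probability at most

$$
(2N/\delta+1)^m\,2^{m(K+1)}e^{-N\delta^2/8}+2^me^{-N\delta^2/2}.
$$

Since $m\ln N\le m\ln(16m/\delta^2)+N\delta^2/16$, this is at most $\gamma$ when $C$ is large enough. From now on, assume (4) and let $z$ be the final counter vector.

**Step 3: Removing the excess.** We choose $y_{ik}\in[0,\hat M_{ik}]$ such that

$$
\sum_ky_{ik}=\frac{\min(R_i,n_i)}N,\qquad \sum_k2^{-k}(\hat M_{ik}-y_{ik})\le\frac2N.\tag{5}
$$

If $R_i\le n_i$, take $y_{ik}=\hat M_{ik}$.

Otherwise, consider the last decrease of $z_i$. Just before it, $R_i<n_i$. That decrease gave type $i$ at most one sample, and by Lemma 1(5) the type gained none afterwards. It therefore gained a sample $\xi_j$, still owns it, and
$$R_i-n_i\le C_{\rm fa}(\xi_j)/\bar d_i(\xi_j).$$
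Subtract $(R_i-n_i)/N$ from the $\hat M_{ik}$ with $\xi_j\in\mathcal V_{ik}$, and keep the other values. This gives (5).

Put $\hat q_i=n_i/N>0$ and $r_i=\hat q_i-\sum_ky_{ik}\ge0$. If $r_i>0$, the stopping rule gives $z_i=0$, so $G_i=\underline G_i$.

**Step 4: The attacker's strategy.** Type $i$ plays $v_i^*$ with probability $r_i/\hat q_i$. With probability $y_{ik}/\hat q_i$, it makes up to $N$ independent trials of the following kind. Draw $j$ uniformly from $[N]$ and $v$ from $P_0$, and accept $v$ with probability

$$
\mathbf 1_{v\in\mathcal V_{ik},\ o_{g^j}(v)=i}\ \frac{2^{-k-1}C_{\rm fa}(v)}{\bar d_i(v)}\ \le 1.
$$

It plays the first accepted vector. If all trials fail, it plays a training vector in $\mathcal V_{ik}$ that it owns, which exists because $y_{ik}>0$. This procedure has the stated cost.

By (3) and Lemma 1(2, 4), every vector played gives type $i$ at least $G_i-\delta$. By Lemma 1(1), no vector gives more than $G_i$. The attacker's condition in Definition 1 follows.

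Let $\nu_{ik}$ be the law of the vector played in branch $k$. An accepted vector has law $\mu_{ik}/M_{ik}$. Each trial succeeds with probability at least $a=2^{-k-1}M_{ik}$. Hence $\|M_{ik}\nu_{ik}-\mu_{ik}\|_1\le2M_{ik}e^{-Na}$. Since $4ae^{-Na}\le2/N$,

$$
2^{-k}\|y_{ik}\nu_{ik}-\mu_{ik}\|_1\le2^{-k}|y_{ik}-M_{ik}|+\frac2N.\tag{6}
$$

This also holds when $M_{ik}=0$, and when $y_{ik}=0$ with the convention $y_{ik}\nu_{ik}=0$.

**Step 5: The defender's condition.** Define two auxiliary loads:

$$
\ell^1(v)=\sum_i\hat q_i\alpha^i_v\bar d_i(v),\qquad
\ell^0(v)=b(v)\sum_is_i(v)+\sum_{i:\,v_i^*=v}r_i\bar d_i(v).
$$

If $\pi_G(v)>0$, then $\sum_is_i(v)=1$ by Lemma 1(3), so $\ell^0(v)\ge b(v)$. If $\pi_G(v)<1$, the second sum in $\ell^0(v)$ vanishes by Lemma 1(4), so $\ell^0(v)\le b(v)$. Thus $\Gamma(\ell^0,\pi_G)=0$ by (1).

From $|\bar d_i-d_i|\le\delta$ and (4), we get $\|\ell_\alpha-\ell^1\|_1\le2\delta+m/N$. Moreover,
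$$\ell^1-\ell^0=\sum_{i,k}\bar d_i\,(y_{ik}\nu_{ik}-\mu_{ik}),$$
and the term indexed by $(i,k)$ is supported on $\mathcal V_{ik}$. By (4), (5) and (6),

$$
\|\ell^1-\ell^0\|_1\le\delta+\frac{2m}N+\frac{2m(K+1)}N .
$$

The Lipschitz property of $\Gamma$ now gives
$$\Gamma(\ell_\alpha,\pi_G)\le3\delta+\frac{m(2K+5)}N\le4\delta\le\varepsilon$$
when $C$ is large enough. ∎

### A.2 Proof of Proposition 1

We use Assouad's method. Let $\mathcal V=[m]$, $u_i(i)=1$, and $u_i(v)=1/2$ for $v\ne i$. Let $\Lambda=u$ and $w=d=C_{\rm fa}=1/2$. Vector $i$ is always a best response for type $i$.

Put $\theta=32\varepsilon\le1/2$. For $\sigma\in\{\pm1\}^m$, let a sample be an attack of type $i$ with probability $(1+\sigma_i\theta)/(2m)$, and the normal vector $i$ with probability $(1-\sigma_i\theta)/(2m)$. Then

$$
W(\pi):=\min_\alpha U^D(\alpha,\pi)=-p_a+\frac\theta{2m}\sum_i\sigma_i\pi(i).
$$

In an $\varepsilon$-BNE, $W(\pi)\ge U^D(\alpha,\pi)-\varepsilon\ge\max W-2\varepsilon$. Hence

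$$
e(\pi):=\frac1m\sum_i|\pi(i)-\mathbf 1_{\sigma_i=1}|\le\frac{4\varepsilon}\theta=\frac18 .
$$

A method with success probability at least $3/4$ therefore has $\mathbb E\,e\le11/32$ for every $\sigma$.

Changing one sign changes the law of one sample by Kullback–Leibler divergence $\frac\theta m\ln\frac{1+\theta}{1-\theta}\le3\theta^2/m$. Suppose $N\le m/(24\theta^2)$. By Pinsker's inequality, the two laws of the training set are within total variation $1/4$. The two expected errors in that coordinate then sum to at least $3/4$. Averaging over coordinates and signs gives $\mathbb E\,e\ge3/8$, a contradiction. ∎

### A.3 Proof of Lemma 2

We use the following standard fact.

**Rounding.** *There is a polynomial $P$ such that, if a system of rational linear inequalities of length at most $L$ can be satisfied with error $2^{-P(L)}$ in each inequality, then it can be satisfied exactly.*

Indeed, the least achievable nonnegative error is the value of a linear program, so it is a rational of length polynomial in $L$. An exact solution can then be found in polynomial time.

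Let $n=|\mathcal V|$, and let $\tau\in(0,1)$ be chosen below. The variables are $G_i\in[-2,2]$ and $y_v\in[0,1]$, where $y_v$ stands for $1-\pi(v)$. Put

$$
A_{iv}=u_i(v)-w_i(v)(1-y_v),\qquad x_{iv}=\frac{(A_{iv}-G_i)_+}\tau,\qquad \ell_v=\sum_id_i(v)x_{iv}.
$$

Define

$$
f_i=G_i+\frac\tau n\Big(\sum_vx_{iv}-q_i\Big)=\frac1n\sum_v\max(G_i,A_{iv})-\frac{\tau q_i}n,
$$

$$
f_v=y_v+\frac\tau m\big(b(v)-\ell_v\big)=\frac1m\sum_i\min\big(y_v,\ y_v+d_i(v)(G_i-A_{iv})\big)+\frac{\tau b(v)}m .
$$

In the second argument of the minimum, $y_v$ has coefficient $1-d_i(v)w_i(v)\ge0$ and $G_i$ has coefficient $d_i(v)\ge0$. The right-hand expressions therefore form a monotone circuit.

Take a $\rho$-fixed point with $\rho=\tau^2/(m+n)$. For each coordinate, either $f$ moves it by at most $\rho$, or it lies within $\rho$ of an endpoint and $f$ moves it beyond that endpoint.

The second case is impossible for $G_i$. If $G_i\ge1$, then all $x_{iv}$ vanish and $f_i\le G_i$. If $G_i\le-1$, then $x_{iv}\ge1$ and $f_i\ge G_i$. Thus $|\sum_vx_{iv}-q_i|\le\tau$. It follows that $x_{iv}\le2$ and $A_{iv}\le G_i+2\tau$. Also, $A_{iv}\ge G_i$ whenever $x_{iv}>0$.

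For $y_v$, one of three cases holds: $|\ell_v-b(v)|\le\tau$; or $y_v\ge1-\tau$ and $\ell_v\le b(v)$; or $y_v\le\tau$ and $\ell_v\ge b(v)$.

Now regard $(x,y,G)$ as independent unknowns, and consider the linear system consisting of:

- $x\ge0$, $0\le y\le1$, $\sum_vx_{iv}=q_i$ and $A_{iv}\le G_i$;
- for each $(i,v)$, the equation $x_{iv}=0$ if it holds at our point, and $A_{iv}=G_i$ otherwise;
- for each $v$, according to its case, either $\ell_v=b(v)$, or $y_v=1$ and $\ell_v\le b(v)$, or $y_v=0$ and $\ell_v\ge b(v)$.

Our point satisfies this system with error at most $2\tau$. The coefficients do not involve $\tau$. We can therefore fix in advance a $\tau$ of polynomial length for which Rounding applies to every such system. By (1), any exact solution gives a BNE through $\alpha^i_v=x_{iv}/q_i$ and $\pi=1-y$.

Finally, suppose $w_i(v)=\kappa_i\phi(v)$. Rational factors can be read from one row and one column of $w$. Use the coordinates $G_i'=G_i/\kappa_i$ and $y_v'=\phi(v)y_v$. Up to additive constants, the second arguments of the maximum and the minimum become

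$$
y_v'\qquad\text{and}\qquad\big(1-d_i(v)w_i(v)\big)y_v'+d_i(v)w_i(v)G_i' .
$$

An average is a chain of binary convex combinations, so the circuit is balanced. Rescale the box accordingly, and multiply $\rho$ by the smallest of the numbers $1/\kappa_i$ and $\phi(v)$. ∎

### A.4 Proof of Lemma 3

**Step 1: Midpoints.** Suppose $|x-y|\le D$. Starting from $(x_0,y_0)=(x,y)$, iterate (2):

$$
x_{t+1}=\max(x_t,y_t)-D2^{-t-2},\qquad y_{t+1}=\min(x_t,y_t)+D2^{-t-2}.
$$

The sum is preserved, and $x_{t+1}-y_{t+1}=|x_t-y_t|-D2^{-t-1}$. By induction, $|x_t-y_t|\le D2^{-t}$. Hence $x_s$ is within $D2^{-s-1}$ of $(x+y)/2$. So is

$$
\operatorname{mid}(x,y)=\max\big(\min(x,y),\ \min(x_s,\max(x,y))\big),
$$

which in addition lies between $x$ and $y$. This construction uses $O(s)$ gates, each a max, a min or the addition of a constant.

**Step 2: Affine gates.** Consider a gate $ax+a'y+r$. If $a+a'=0$, it is a constant. Otherwise let $\theta=a/(a+a')$, and choose bits $\theta_1,\dots,\theta_s$ such that $\theta'=\sum_t\theta_t2^{-t}$ is within $2^{-s}$ of $\theta$.

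Set $h_{s+1}=y$. For $t=s,\dots,1$, set $h_t=\operatorname{mid}(h_{t+1},x)$ if $\theta_t=1$, and $h_t=\operatorname{mid}(h_{t+1},y)$ otherwise. All the $h_t$ lie between $x$ and $y$, so Step 1 applies each time.

Exact midpoints would give $h_1=\theta'x+(1-\theta')y$. Each error is halved by every later step, so the accumulated error is at most $D2^{-s}$. Thus $(a+a')h_1+r$ approximates the gate within $2(a+a')D2^{-s}$. This replacement is unary, and it is balanced if $a+a'=1$.

**Step 3: The whole circuit.** Let $f$ have $S$ gates. Let $A\ge2$ bound the absolute values of all constants and all coordinates in $B$, as well as $a+a'+|r|$ for every affine gate. On $B$, all wire values are bounded by $A^{S+1}$ in absolute value. Every gate is $A$-Lipschitz in the maximum norm.

Put $D=2A^{S+1}+2$ and $\rho'=\rho/(SA^S)$. Choose $s$ with $2AD2^{-s}\le\rho'$, and replace every affine gate as in Step 2. By induction, the error among the first $t$ gates is at most $tA^{t-1}\rho'\le\rho$. In particular, the inputs of the next replaced gate differ by at most $D$, as the induction requires. The number $s$ and the lengths of all constants are polynomially bounded. ∎

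### A.5 Proof of Lemma 4

Each equation has two terms. Write a term $e$ as $a_ez_{l(e)}+r_e$, and let $k(e)\ne l(e)$ be the index of its equation. Terms of min equations have $a_e=1$ and $r_e=0$.

The game has one type per variable, one vector per term, and an additional vector $*$. With $y=1-\pi$, the payoffs and stakes are:

| Vector | Type | Attacker's payoff | Stake |
|---|---|---|---|
| $e$ | $k(e)$ | $a_ey_e+r_e$ | $1/(8n)$ |
| $e$ | $l(e)$ | $y_e$ | $1$ |
| $e$ | any other | $y_e-1$ | $0$ |
| $*$ | any | $y_*$ | $1$ |

A common increasing affine map puts the attacker's payoffs in $[0,1]$. It does not change equilibria, so we work with the table. If all slopes equal 1, all penalties are equal and positive.

Let $q_k=\kappa$ for a max equation and $q_k=3\kappa$ for a min equation, with $\kappa$ chosen so that $p_a=1/2$. Let $P_0$ be uniform on the $2n$ terms, and let $C_{\rm fa}=\kappa$. Then $b(*)=0$ and $b(e)=\kappa/(4n)$.

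Fix a BNE and write $x_{kv}=q_k\alpha_v^k/\kappa$. In these units each type has total mass 1 or 3. The difference between load and capacity at $e$ has the sign of

$$
x_{k(e),e}+8n\,x_{l(e),e}-2.\tag{7}
$$

Let $G_k$ be the equilibrium payoff of type $k$. Then $G_k\ge y_*\ge0$. Put $z_k=\min(G_k,1)$ and $T_e=a_ez_{l(e)}+r_e$. Since type $l(e)$ can play $e$, we have $y_e\le z_{l(e)}$. We establish three facts.

**(a)** *If $G_{k(e)}>T_e$, then $x_{k(e),e}=0$.* Vector $e$ pays this type at most $T_e$.

**(b)** *If $G_{k(e)}<T_e$, then $x_{k(e),e}\ge2$.* From $a_ey_e+r_e\le G_{k(e)}<T_e$ we get $y_e<z_{l(e)}$. Hence type $l(e)$ does not play $e$, and $\pi(e)>0$. Apply (1) and (7).

**(c)** *If $G_k>0$, type $k$ has mass at most $1/2$ outside the two terms of its own equation.* It does not use a vector paying $y_e-1\le0$. It does not use $*$, since a positive load there forces $y_*=0$. If it uses a term $e$ with $l(e)=k$, then $y_e=G_k>0$, so (1) and (7) give $x_{ke}\le1/(4n)$. There are at most $2n$ such terms.

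Now let $e,e'$ be the terms of equation $k$.

Suppose it is a max equation, so the total mass is 1. By (b), $G_k\ge\max(0,T_e,T_{e'})$. If the inequality were strict, (a) and (c) would bound the total mass by $1/2$. Thus equality holds, and $z_k=\operatorname{clip}\max(T_e,T_{e'})$.

Suppose it is a min equation, so the total mass is 3, and say $0\le T_e\le T_{e'}$. If $G_k<T_e$, then (b) gives a mass of at least 4. If $G_k>T_e$, then (a) and (c) give $x_{ke'}\ge5/2$. By (1) and (7), this forces $y_{e'}=0$ and hence $G_k=0$, a contradiction. Therefore $z_k=G_k=\min(T_e,T_{e'})$. ∎

### A.6 Proof of Theorem 2

Lemma 2 reduces Exact-BNE to MonoFix. For the converse, fix an instance $(f,B)$.

**Step 1: Approximate fixed points suffice.** Write $\Pi_Bf$ as a circuit, using a min gate and then a max gate for each coordinate of the projection. Evaluate it at a $\rho$-fixed point, and record which argument each max and min gate selects.

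These selections, the gate equations, and the equality of inputs and outputs form a linear system in the wire values. Its length is polynomial in that of $(f,B)$, and it is satisfied with error $\rho$. For a suitable $\rho$ of polynomial length, Rounding gives an exact fixed point.

**Step 2: Reduction to a choice system.** Apply Lemma 3 with this $\rho$. A fixed point of $\Pi_B\tilde f$ is a $\rho$-fixed point of $(f,B)$.

Choose $R>0$, of polynomial length, bounding the absolute values of all wires of $\Pi_B\tilde f$ on $B$. Rescale every wire by $x\mapsto(x+R)/(2R)$. Introduce one variable per gate, identify each input with the corresponding output gate, and clip every gate to $[0,1]$.

The result is a choice system. An affine gate is a max of two equal terms, a constant uses slope zero, and no gate reads itself. In any solution, the projection gates put the outputs, and hence the inputs, in the rescaled box. By induction along the circuit, the added clipping is inactive. The solution therefore gives a fixed point of $\Pi_B\tilde f$. Lemma 4 completes the reduction.

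**Step 3: Consequences.** Round $\Pi_Bf$ down to a grid of mesh at most $\rho$ containing the corners of $B$. This gives a monotone self-map of the grid whose fixed points are $\rho$-fixed points. Finding a fixed point of a polynomial-time computable monotone map on such a grid is in PPAD $\cap$ PLS [14].

Finally, simple stochastic games reduce to stopping ones. The value vector of a stopping game is the unique solution in $[0,1]^n$ of equations built from max, min, averages and the constants 0 and 1 [17]. This is an instance of MonoFix. ∎

### A.7 Proof of Theorem 3

We use positional determinacy [18]. From each vertex of a mean-payoff game, either Max wins and has a positional strategy under which all reachable cycles have nonnegative weight, or Min wins and has one under which they all have negative weight.

Write $\omega_{kl}$ for the edge weights. Let $\operatorname{opt}$ denote the maximum over outgoing edges at a vertex of Max, and the minimum at a vertex of Min. We also use a known criterion [19]: Max wins from $k_0$ if and only if there is a vector $h$ with entries in $\mathbb R\cup\{-\infty\}$ such that

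$$
h_{k_0}=0,\qquad h_k\le\operatorname{opt}_{l}\,(h_l+\omega_{kl})\quad\text{for all }k.\tag{8}
$$

To see this, note that given $h$, choosing maximizing edges keeps the total weight at least $-\max_k h_k$. Conversely, fix a winning positional strategy. At each vertex reachable under it, let $h_k$ be the least weight of a consistent finite path from $k$, allowing the empty path. Put $h_k=-\infty$ elsewhere, and translate so that $h_{k_0}=0$.

**Step 1: From equilibria to mean-payoff games.** By Lemmas 2 and 3, it suffices to find a fixed point of $F=\Pi_B\tilde f$, where $\tilde f$ is balanced and unary. Every gate of $F$ is then a constant, a max, a min, or a map $x\mapsto x+r$.

Let $Q$ be a common denominator of all constants. Iterating $F$ from the top corner of $B$ gives a nonincreasing sequence on the grid of mesh $1/Q$. It stops at a fixed point $z^+$. By monotonicity, $z^+$ dominates every $z\in B$ with $z\le F(z)$. We find each coordinate of $z^+$ by binary search, so we only need to decide whether $z_j^+\ge t$ for a grid value $t$.

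Form a graph whose vertices are the inputs, the gates, and a new vertex $k_0$:

- A max gate belongs to Max and a min gate to Min. Each has edges of weight 0 to its arguments.
- A gate $x+r$ has one edge, of weight $r$, to its argument.
- A constant $r$ has one edge, of weight $r$, to $k_0$.
- Each input has one edge, of weight 0, to the corresponding output.
- Vertex $k_0$ has one edge, of weight $-t$, to input $j$.

If $z_j^+\ge t$, the wire values at $z^+$ satisfy (8). Conversely, suppose $h$ satisfies (8), and let $z$ be its values at the inputs. Evaluate the gates over $\mathbb R\cup\{-\infty\}$. Then $z\le F(z)$ and $z_j\ge t$. The point $z'=F(z)$ belongs to $B$ and satisfies $z'\le F(z')$. Thus $z_j^+\ge z_j'\ge t$.

After multiplying the weights by $Q$, each comparison is one mean-payoff game of polynomial length.

**Step 2: From mean-payoff games to equilibria.** Given a game with $n$ vertices, put $\omega'=(n+1)\omega+1$. A simple cycle has positive $\omega'$-weight if its original weight is nonnegative, and negative $\omega'$-weight otherwise. Let $R=3n\max|\omega'|$, and consider

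$$
z_k=\operatorname{opt}_l\ \operatorname{clip}(z_l+\omega'_{kl}/R).\tag{9}
$$

Introduce a variable for each edge and split each optimum into binary operations. This turns (9) into a choice system with all slopes equal to 1. By Lemma 4, a BNE of a game with constant penalty gives a solution.

Suppose Max wins from $k_0$ and $z_{k_0}<2/3$. Let Max follow a winning positional strategy, and let Min choose edges attaining the minimum in (9). Along every edge played from a vertex with $z_k<1$,

$$
z_k\ge z_l+\omega'_{kl}/R .
$$

Each such step increases $z$ by at most $1/(3n)$, so the inequality holds for the first $n$ steps. These steps contain a simple cycle. Summing around it gives a nonpositive $\omega'$-weight, a contradiction.

Hence $z_{k_0}\ge2/3$ when Max wins. The symmetric argument, applied to $1-z$ and $-\omega'$, gives $z_{k_0}\le1/3$ when Min wins. The solution therefore identifies the winner at every vertex. ∎

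### A.8 Proof of Theorem 4

We make the attackers reproduce the defender's own strategy in the load, in the spirit of imitation games [22].

**Step 1: An affine load.** Let $n\ge2$, let $M\in[-1,1]^{n\times n}$ have zero diagonal, let $a\in[-1,1]^n$, and let $S$ be a positive integer. Take $\mathcal V=[n]$, uniform $P_0$, $C_{\rm fa}=0$ and $p_a=1/2$. There are $m=n^2S$ equally likely types $(v,v',s)\in[n]^2\times[S]$.

- If $v'\ne v$, the type earns $1-\pi(v')/2$ at $v'$ and the constant $1-s/(2S)$ at $v$. Its stake at $v$ is $M_{vv'}$.
- If $v'=v$, the type earns the constant 1 at $v$. Its stake at $v$ is $a_v$.

All other attacker payoffs and stakes are zero. Each type has at most one nonzero stake, so its stakes have a single sign.

Consider a $(1/m)$-BNE, and note that $1/m\le1/(4S)$. Type $(v,v,s)$ plays $v$. For $v'\ne v$, type $(v,v',s)$ plays $v$ surely if $s<S\pi(v')-1/2$, and never if $s>S\pi(v')+1/2$. Summed over $s$, its probability of playing $v$ is therefore within $3/2$ of $S\pi(v')$. It follows that

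$$
\big|2n^2\ell_\alpha(v)-(a+M\pi)_v\big|\le\frac{2n}S .
$$

For every strategy $\pi'$ available to the defender, we obtain

$$
(\pi'-\pi)\cdot(a+M\pi)\le\frac{2n^2}m+\frac{2n^2}S\le\eta:=\frac{3n^2}S.\tag{10}
$$

**Step 2: The signed variant.** For some constant accuracy, finding an approximate Nash equilibrium of a degree-three polymatrix game with two actions per player is PPAD-hard [9].

In such a game, let $\pi(v)$ be the probability that player $v$ takes action 1. After scaling by a constant, the advantage of action 1 over action 0 has the form $(a+M\pi)_v$, with $a$ and $M$ as in Step 1. Inequality (10), for all $\pi'\in[0,1]^n$, says that the players' gains from deviating sum to at most $\eta$. A polynomially large $S$ gives the required accuracy.

**Step 3: The budget variant.** Finding an equilibrium of inverse-polynomial accuracy in a square bimatrix game $(X,Y)$ is PPAD-hard [10]. We may assume that all entries lie in $[1/2,1]$. Use the standard symmetrization

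$$
M=\begin{pmatrix}0&X\\Y^\top&0\end{pmatrix},\qquad a=(1,\dots,1).
$$

All stakes are nonnegative. With $\lambda=1/n$, the budget constraint is $\sigma:=\sum_v\pi(v)\le1$.

Let $H=\max_v(M\pi)_v\ge0$. Apply (10) with $\pi'$ the unit vector at a maximizing coordinate. This gives

$$
(1-\sigma)(1+H)+\sum_v\pi(v)\big(H-(M\pi)_v\big)\le\eta,\tag{11}
$$

where every term is nonnegative.

Take $\eta\le1/10$, so that $\sigma\ge9/10$. Let $\sigma_1,\sigma_2$ be the masses of $\pi$ on the two blocks. Suppose $\sigma_1<1/6$. Then $\sigma_2>2/3$, so the coordinates of $M\pi$ exceed $1/3$ in the first block and are below $1/6$ in the second. The sum in (11) would then exceed $1/9$. Hence $\sigma_1\ge1/6$, and likewise $\sigma_2\ge1/6$.

Normalize the two blocks of $\pi$ to obtain mixed strategies in $(X,Y)$. Each block contributes to the sum in (11) at least $\sigma_1\sigma_2$ times the corresponding player's gain from deviating. These strategies therefore form a $36\eta$-Nash equilibrium. A polynomially large $S$ completes the reduction. ∎
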